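# How do infinite depth bounded norm networks look in the plane?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the norm that a ReLU network needs in order to fit a function $f:\mathbb R^2\to\mathbb R$ when neither width nor depth is limited. The norm is the path norm, with free biases. We show that, up to a squared logarithm, it is the smallest Lipschitz constant of two convex functions whose difference is $f$. In particular, a convex program gives the minimal norm on any $N$ planar samples within a factor $O(\log^2N)$. The key example is a network, built from a random walk, that computes any 1-Lipschitz maximum of $N$ affine functions exactly with norm $O(\log^2N)$. No fixed depth comes close: at every fixed depth $L\ge3$ the worst case is $\sqrt N$, up to logarithmic factors.

## 1 Introduction

When a network may have any number of units, its inductive bias is set by the least weight norm at which it can represent each function. Savarese, Evron, Soudry and Srebro (2019) computed this cost for two layers and one input:
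$$\overline R(f)=\max\Big(\int|f''|,\ |f'(-\infty)+f'(+\infty)|\Big).$$
For several inputs and nonnegative output weights, they showed that the norm is a normalized integral of the trace of the Hessian. This suggested the nuclear norm of the Hessian for general functions, but they refuted that guess with a bump function. Ongie et al. (2020) then found the two-layer cost in dimension $d$. It involves $d+1$ derivatives and a Radon transform, and it is infinite even for the pyramid $[1-\|x\|_1]_+$ in the plane. So with two layers, the description by second derivatives ends at one input.

Savarese et al. also asked how depth changes the cost. With one input it changes the path norm by at most a factor of two (Nakhleh and Nowak, 2026). With more inputs there are separations between particular depths (Ongie et al., 2020; Parkinson et al., 2024) and abstract descriptions of the function spaces (E and Wojtowytsch, 2020; Ongie and Parhi, 2026). We know of no two-sided description of a deep cost, in any dimension above one, that does not itself refer to networks.

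In this paper we give such a description in the plane, by repairing the nuclear norm guess. The nuclear norm of a symmetric matrix is the least value of $\operatorname{Tr}(A+B)$ over its splittings $A-B$ into positive semidefinite matrices. The repair is to require that $A$ and $B$ be *Hessians themselves*, so that $f$ is split into two convex functions. The resulting quantity $D(f)$ bounds the norm from below at every depth and in every dimension. In Theorem 3.1 and Corollary 3.2 we show that deep networks attain it in the plane, up to a squared logarithm. In fitting data, a difference of two maxima of affine functions then takes the role of the linear spline.

In Theorem 5.1 we show that the depth has to grow. The worst-case norm of a 1-Lipschitz maximum of $N$ affine functions on $\mathbb R^2$ is as follows.

| Depth | Worst-case path norm |
|---|---|
| $2$ | infinite (Ongie et al., 2020) |
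| any fixed $L\ge3$ | between $\sqrt N/(\log N)^{O(L)}$ and $15\sqrt N$ |
| $N$ | $O(\log^2N)$ |

Counting units does not reveal this gap. Three layers compute every continuous piecewise linear function (Brunck et al., 2026), and in the plane they do so with linearly many units (Zanotti, 2025).

## 2 Infinite Depth ReLU Networks

A network of depth 1 is an affine function $a$ on $\mathbb R^d$, and its norm is $\Pi(a)=\|\nabla a\|$. Vector norms are Euclidean unless marked otherwise. A network of depth $L$ and its norm are
$$h=a+\sum_{i=1}^k c_i[g_i]_+,\qquad \Pi(h)=\|\nabla a\|+\sum_{i=1}^k|c_i|\,\Pi(g_i),\tag{1}$$
where $a$ is affine, $k\ge0$ is arbitrary, and the $g_i$ are networks of depth $L-1$.

This is the path norm of Neyshabur et al. (2015), with a Euclidean first layer and free biases. It extends the $\ell_1$ form of the two-layer cost of Savarese et al. Forbidding the skip connections $a$ changes it by at most a factor of two. Lower bounds on it also apply to the sum of squared weights. Both facts are checked in Appendix A.

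Let $P_L(f)$ be the infimum of $\Pi(h)$ over depth-$L$ networks equal to $f$, and let $P=\inf_LP_L$. Let $\overline P_L(f)$ be the infimum of $\liminf\Pi(h_n)$ over depth-$L$ networks $h_n$ that converge to $f$ uniformly on compact sets. Define $\overline P(f)$ in the same way, with no limit on the depths. By (1), $P_L$ is a seminorm that vanishes on constants, and
$$P_L(\langle w,\cdot\rangle)\le\|w\|,\qquad P_{L+1}([f]_+)\le P_L(f).\tag{2}$$
Induction on (1) also gives the following.

**Lemma 2.1.** *Let $\Phi$ be a seminorm with $\Phi(a)\le\|\nabla a\|$ for affine $a$. Suppose $\Phi([g]_+)\le K\Phi(g)$ for all networks $g$, where $K\ge1$. Then $\Phi(h)\le K^{L-1}\Pi(h)$ for every network $h$ of depth $L$.*

For a convex Lipschitz function $u$, put $u_\infty(x)=\lim_{r\to\infty}u(rx)/r$ and
$$T(u)=\frac1{\mathbb V^{d-1}}\int_{\mathbb S^{d-1}}u_\infty=\lim_{r\to\infty}\frac1{r^{d-1}\mathbb V^{d-1}}\int_{\|x\|\le r}\operatorname{Tr}\nabla^2u .$$
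Here $\mathbb V^{d-1}$ is the volume of the unit ball in $\mathbb R^{d-1}$, and the second equality is the divergence theorem. This is the functional in Claim 5.1 of Savarese et al. It is nonnegative, additive, positively homogeneous and monotone in $u$. It vanishes on affine functions, and $T([\langle w,\cdot\rangle+b]_+)=\|w\|$. We define
$$D(f)=\inf\big\{T(\max(u,v))\ :\ f=u-v,\ u\text{ and }v\text{ convex and Lipschitz}\big\}.\tag{3}$$

**Lemma 2.2.** *Let $T(\max(u,v))=\Lambda$. After the same affine function is subtracted from both, $u$ and $v$ are $\Lambda$-Lipschitz and $u(0)=0$.*

*Proof.* Subtract a supporting affine function of $u$ at the origin. Then $u\ge0=u(0)$, and $T(\max(u,v))$ is unchanged. If $p$ is a subgradient of $u$ or of $v$, then $\max(u,v)\ge[\langle p,\cdot\rangle+b]_+$ for some $b$. Monotonicity of $T$ gives $\|p\|\le\Lambda$. ∎

Conversely, $\Lambda$-Lipschitz functions $u,v$ in the plane have $T(\max(u,v))\le\pi\Lambda$. So in the plane $D(f)$ is within a factor $\pi$ of the best Lipschitz constant of a convex splitting. Up to constants it is the seminorm that Siahkamari et al. (2020) use for regression.

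It is well known that a ReLU network splits into two convex functions, layer by layer (Zhang et al., 2018; Siahkamari et al., 2020). Definition (3) turns that argument into a bound with a sharp constant.

**Theorem 2.3.** *In every dimension, $D(f)\le\overline P(f)$.*

*Proof.* Exchanging $u$ and $v$ shows that $D(-f)=D(f)$. Since
$$\max(u+u',v+v')\le\max(u,v)+\max(u',v'),$$
$D$ is a seminorm. The splitting $a-0$ gives $D(a)\le\|\nabla a\|$. If $g=u-v$, then $[g]_+=\max(u,v)-v$, and the new pair has the same maximum as the old one. So $D([g]_+)\le D(g)$, and Lemma 2.1 gives $D(h)\le\Pi(h)$ for every network.

Now let $h_n\to f$, where $h_n=u_n-v_n$ and $w_n=\max(u_n,v_n)$ satisfies $T(w_n)\le\Lambda$. Normalize as in Lemma 2.2. By Arzelà–Ascoli, along a subsequence $u_n$, $v_n$ and $(w_n)_\infty$ converge locally uniformly, say to $u$, $v$ and $s$. The inequality $w_n\le w_n(0)+(w_n)_\infty$ passes to the limit, so $\max(u,v)_\infty\le s$. Hence $f=u-v$ and $T(\max(u,v))\le\Lambda$. ∎

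Three consequences connect $D$ to the two-layer theory.

- **Nonnegative weights.** Let $f=\int[\langle w,\cdot\rangle+b]_+\,d\alpha$, with $\alpha\ge0$ a finite measure and $\|w\|=1$. Every splitting has $T(\max(u,v))\ge T(f+v)\ge T(f)=\|\alpha\|_1$. So $\overline P(f)=\|\alpha\|_1$, and the trace formula is the exact cost at every depth.
- **One input.** For $d=1$, definition (3) gives $2D(f)=\int|f''|+|f'(-\infty)|+|f'(+\infty)|$. Hence $D\le\overline R\le2D$, which matches the factor of two of Nakhleh and Nowak.
- **The nuclear norm.** Its normalized integral is at most $T(u)+T(v)$ for every splitting, and so at most $2D(f)$. Unlike that integral, $D$ vanishes only on constants, by Lemma 2.2.

## 3 Two-dimensional Functions

Our main result says that in the plane Theorem 2.3 is nearly tight for every function. From now on $c$ denotes an absolute constant that may change from line to line.

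**Theorem 3.1.** *Let $u=\max(\ell_1,\dots,\ell_N)$, where $N\ge2$ and the $\ell_i$ are affine functions on $\mathbb R^2$ with gradients $p_i$, $\|p_i\|\le1$. Then*
$$P_N(u)\le c\log^2N.$$

The obvious deep network takes the maximum one piece at a time (Hanin and Sellke, 2017). It pays the length of a tour through $p_1,\dots,p_N$, which is of order $\sqrt N$ for evenly spread gradients. But a norm is convex, so random steps with mean zero cost nothing. We therefore replace the tour by a random walk and pay only to keep the walk inside a square.

*Proof.* For nonempty $I\subseteq\{1,\dots,N\}$ and $q\in\mathbb R^2$, let
$$u_I=\max_{i\in I}\ell_i,\qquad V(I,q)=P_{|I|}\big(u_I-\langle q,\cdot\rangle\big).$$
If $i\in I$ and $|I|\ge2$, then $u_I-\ell_i=[u_{I\setminus i}-\ell_i]_+$. Constants are free, so (2) gives
$$V(I,p_i)\le V(I\setminus i,p_i).\tag{4}$$
By (2), (4) and induction, $V$ is finite. Since $P_{|I|}$ is a seminorm, $V(I,\cdot)$ is convex and 1-Lipschitz.

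*The walk.* Put $n=N$ and $\Gamma=n^{-1}\mathbb Z^2\cap[-1,1]^2$. From $q\in\Gamma$, choose one of the four lattice steps uniformly at random. Take it if it stays in $\Gamma$, and otherwise stay at $q$. Call the new position $q'$, and let $\delta(q)=\mathbb Eq'-q$ be the drift.

A coordinate of $\delta(q)$ is nonzero only when that coordinate of $q$ is $\pm1$, and then it has the opposite sign. Thus $\langle q,\delta(q)\rangle=-\|\delta(q)\|_1\le-\|\delta(q)\|$. Expanding $\|q'\|^2$ gives
$$\|\delta(q)\|\le\tfrac12\big(n^{-2}+\|q\|^2-\mathbb E\|q'\|^2\big).\tag{5}$$
The Lipschitz property and Jensen's inequality give
$$V(I,q)\le V(I,\mathbb Eq')+\|\delta(q)\|\le\mathbb E\,V(I,q')+\|\delta(q)\|.\tag{6}$$

Let $X_0=0,X_1,\dots$ be this walk, and let $\tau$ be the first $t$ with $\{X_0,\dots,X_{t-1}\}=\Gamma$. The walk is the image of simple random walk on the torus $\mathbb Z_m^2$, $m=4n+2$, when each coordinate is folded by $k\mapsto\min(k,m-1-k)$ and rescaled. From any starting point, the torus walk visits every vertex in expected time at most $cm^2\log^2m$ (Levin and Peres, 2017, Chapter 11). Hence
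$$\mathbb E\tau\le cn^2\log^2n.\tag{7}$$

*Removing the pieces.* Choose $q_i\in\Gamma$ with $\|q_i-p_i\|\le1/n$. By (4) and the Lipschitz property,
$$V(I,q_i)\le V(I\setminus i,q_i)+2/n.\tag{8}$$
Keep piece 1, and drop every other piece once the walk has reached its grid point:
$$I_t=\{1\}\cup\{i: q_i\notin\{X_0,\dots,X_{t-1}\}\}.$$
The set $I_{t+1}$ is determined by $X_0,\dots,X_t$. Apply (8) to each piece dropped at time $t$, and then apply (6):
$$V(I_t,X_t)\le\mathbb E\big[V(I_{t+1},X_{t+1})\mid X_0,\dots,X_t\big]+\tfrac2n\big(|I_t|-|I_{t+1}|\big)+\|\delta(X_t)\|.$$
Together with (5), this says that
$$W_t=V(I_t,X_t)-\tfrac2n|I_t|-\tfrac12\|X_t\|^2+\frac t{2n^2}$$
is a submartingale. Its increments are bounded and $\mathbb E\tau<\infty$, so $W_0\le\mathbb EW_\tau$.

Now $W_0=P_N(u)-2$. Also $I_\tau=\{1\}$, and $V(\{1\},X_\tau)=\|p_1-X_\tau\|\le3$. Therefore
$$P_N(u)\le5+\frac{\mathbb E\tau}{2n^2},$$
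and (7) finishes the proof. ∎

For a continuous function $f$ on the unit disc, let $P^\epsilon(f)$ and $D^\epsilon(f)$ be the infima of $P(g)$ and $D(g)$ over all $g$ with $|g-f|\le\epsilon$ on the disc.

**Corollary 3.2.** *For every continuous $f$ on the unit disc and every $\epsilon>0$,*
$$D^{2\epsilon}(f)\ \le\ P^{2\epsilon}(f)\ \le\ c\,D^\epsilon(f)\,\log^2\!\Big(2+\frac{D^\epsilon(f)}\epsilon\Big).$$

*Proof.* The first inequality is Theorem 2.3. For the second, take $\Lambda>D^\epsilon(f)$. Lemma 2.2 gives convex $\Lambda$-Lipschitz functions $u,v$ with $|u-v-f|\le\epsilon$ on the disc.

Choose an $\epsilon/(2\Lambda)$-net of the disc with at most $c(1+\Lambda/\epsilon)^2$ points. Replace each of $u$ and $v$ by the maximum of supporting affine functions at these points. On the disc each function decreases by at most $\epsilon$, so their difference changes by at most $\epsilon$. Apply Theorem 3.1 to both maxima and let $\Lambda\downarrow D^\epsilon(f)$. ∎

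What does a nearly minimal fit to data look like? Let $S=(x_i,y_i)_{i=1}^N$ be a sample with distinct $x_i\in\mathbb R^2$ and $N\ge2$. Let $\Lambda(S)$ be the value of the following convex program, a form of the one in Siahkamari et al. (2020):
$$\min\Lambda\quad\text{s.t. for all }i,j:\qquad
\begin{aligned}
&u_i-v_i=y_i,\qquad \|p_i\|,\|p'_i\|\le\Lambda,\\
&u_j\ge u_i+\langle p_i,x_j-x_i\rangle,\\
&v_j\ge v_i+\langle p'_i,x_j-x_i\rangle.
\end{aligned}\tag{9}$$

**Theorem 3.3.** *Every network that interpolates $S$, of any width and depth, has norm at least $\Lambda(S)$. An optimal solution of (9) gives the interpolant*
$$\tilde f(x)=\max_i\big(u_i+\langle p_i,x-x_i\rangle\big)-\max_i\big(v_i+\langle p'_i,x-x_i\rangle\big),$$
*and $P_N(\tilde f)\le c\,\Lambda(S)\log^2N$.*

*Proof.* Let $h$ interpolate $S$, and let $\Lambda>\Pi(h)$. By Theorem 2.3 and Lemma 2.2, $h=u-v$ with $u,v$ convex and $\Lambda$-Lipschitz. Their values and subgradients at the $x_i$ are feasible for (9).

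Conversely, the constraints in (9) make the two maxima equal to $u_j$ and $v_j$ at $x_j$. So $\tilde f$ interpolates $S$, and Theorem 3.1 applies to each maximum. ∎

The factor $\log^2N$ does not depend on the labels or on the spacing of the points.

## 4 An Interpretation in Terms of Optimal Stopping

The network in Theorem 3.1 is exact, but it may be exponentially wide. If a small error is allowed, it has a polynomial-size counterpart whose weights do not depend on the target. Each unit averages four units of the previous layer, and the input enters only along the border of a grid.

**Claim 4.1.** *For each $n\ge2$ there is a network with $(2n+1)^2$ units per layer, $O(n^2\log^2n)$ layers and norm $O(\log^2n)$, with the following property. By a choice of biases alone, it approximates any convex 1-Lipschitz $u:\mathbb R^2\to\mathbb R$ within $7/n$ on the unit disc.*

*Proof.* Use the walk on $\Gamma$ from Section 3. For $q\in\Gamma$, put
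$$\ell_q(x)=\langle q,x\rangle+\min_{\|y\|\le1}\big(u(y)-\langle q,y\rangle\big).$$
If $\|x\|\le1$ and $p$ is a subgradient of $u$ at $x$, then $u(x)-2\|p-q\|\le\ell_q(x)\le u(x)$. Define
$$g_q^0=0,\qquad g_q^{t+1}=\big[\mathbb Eg_{q'}^t+\mathbb E\ell_{q'}-\ell_q\big]_+,\qquad h=g_0^M+\ell_0 .$$
The affine function $\mathbb E\ell_{q'}-\ell_q$ has gradient $\delta(q)$, so only the biases depend on $u$. Summing (5) gives
$$\Pi(h)=\sum_{t<M}\mathbb E\|\delta(X_t)\|\le\frac M{2n^2}.$$

The functions $U_q^t=g_q^t+\ell_q$ satisfy the Bellman equation $U_q^{t+1}=\max(\ell_q,\mathbb EU_{q'}^t)$. So $h(x)$ is the largest value of $\mathbb E\,\ell_{X_\sigma}(x)$ over stopping times $\sigma\le M$. In particular $h\le u$ on the disc. Stopping at a grid point $q$ nearest to $p$ gives
$$h(x)\ge u(x)-2/n-5\Pr(q\text{ is not visited by time }M).$$
All expected hitting times on $\mathbb Z_m^2$ are at most $cm^2\log m$ (Levin and Peres, 2017, Chapter 10). By Markov's inequality, applied on $\lceil\log_2n\rceil$ successive time intervals, the last probability is at most $1/n$ for some $M=O(n^2\log^2n)$. ∎

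So the network searches gradient space for the supporting plane at $x$. One logarithm is the growth of the planar Green's function, which sets the hitting time. The other comes from repeating the search until failure is unlikely.

## 5 Networks of Bounded Depth

Could a fixed number of layers replace the long walk? The next theorem says that no fixed depth improves on three layers by more than a power of $\log N$.

**Theorem 5.1.**

*(a) Every 1-Lipschitz maximum $u$ of $N$ affine functions on $\mathbb R^2$ has $P_3(u)\le15\sqrt N$.*

*(b) For $N=2^J$ with $J\ge2$, there is such a function $u$ with*
$$\overline P_L(u)\ \ge\ \frac{\sqrt N}{24\,(7J)^{5(L-1)}}\qquad\text{for every }L.$$
*The same bound holds for every depth-$L$ network that agrees with $u$ on a certain set of $3N/2$ points.*

Part (a) is proved in Appendix B.

For (b), we put the kinks of $u$ on a Cantor set that splits in a new direction at each scale. The zero set of a unit can follow two of these splittings only by bending, and the layers below must pay for the bend. Forcing first-layer hyperplanes to miss most of a set of hard points is an idea of Safran et al. (2024) and Safran (2026), who used it to bound width. Here a single seminorm handles all layers. It sums affine approximation errors over scales, in the manner of Dorronsoro (1985).

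For $1\le j\le J$, let $\mathbf b_j=(1,0)$ if $j$ is odd and $\mathbf b_j=(0,1)$ if $j$ is even. Let $\mathbf e_j$ be $\mathbf b_j$ rotated by the angle $\theta_j=j/(2J^2)$. For $j\ne k$, the angle between $\mathbf e_j$ and $\mathbf e_k$ has sine at least $1/(2J^2)$. Hence
$$\|G\|\le2J^2\big(|\langle G,\mathbf e_j\rangle|+|\langle G,\mathbf e_k\rangle|\big)\qquad\text{for all }G\in\mathbb R^2.\tag{10}$$

Put $\epsilon=1/(100J^2)$. The words $s\in\{\pm1\}^j$ with $0\le j\le J-1$ form a binary tree. To each node $s$ of length $j$ assign the closed disc $B_s$ with centre and radius
$$z_s=\sum_{i\le j}s_i\epsilon^i\mathbf e_i,\qquad r_s=2\epsilon^{j+1}.$$
The disc of a node contains the discs of its children. For a Lipschitz function $g$, define
$$\omega_s(g)=\frac1{r_s}\min_{a\text{ affine}}\ \max_{B_s}|g-a|,\qquad \Omega(g)=\operatorname{Lip}(g)+\sum_s\omega_s(g).$$
Then $\Omega$ is a seminorm, and $\Omega(a)=\|\nabla a\|$ for affine $a$.

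**Claim 5.2.** $\Omega([g]_+)\le(7J)^5\,\Omega(g)$.

*Proof.* Write $\omega_s=\omega_s(g)$, and let $G_s$ be the gradient of a best affine approximation to $g$ on $B_s$. Comparing values at the ends of a diameter gives
$$\|G_\emptyset\|\le\operatorname{Lip}(g)+\omega_\emptyset,\qquad \|G_s-G_{s'}\|\le\omega_s/\epsilon+\omega_{s'}\quad\text{for a child }s'\text{ of }s.$$
For a descending path $\gamma$ in the tree, put $\omega(\gamma)=\sum_{t\in\gamma}\omega_t$. Any two gradients on $\gamma$ then differ by at most $\Delta(\gamma)=2\omega(\gamma)/\epsilon$.

Call $s$ *cut* if $g$ has a zero in $B_s$. The parent of a cut node is cut. If $s$ is not cut, then $[g]_+$ equals $g$ or $0$ on $B_s$, so $\omega_s([g]_+)\le\omega_s$. If $s$ is cut, then $|g|\le2r_s(\|G_s\|+\omega_s)$ on $B_s$. Therefore
$$\Omega([g]_+)\le2\Omega(g)+2\sum_{s\text{ cut}}\|G_s\|.\tag{11}$$

Call a node a *fork* if both its children are cut. If $t$ is a fork of length $j-1$, then $g$ has two zeros in $B_t$ whose difference is within $4\epsilon^{j+1}$ of $2\epsilon^j\mathbf e_j$. The values of the affine approximation at these zeros differ by at most $2r_t\omega_t=4\epsilon^j\omega_t$. So
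$$|\langle G_t,\mathbf e_j\rangle|\le2\omega_t+2\epsilon\|G_t\|.\tag{12}$$

For a cut node $s$, let $\gamma_s$ be the path from $s$ up to the second fork among its proper ancestors. If there are fewer than two such forks, let $\gamma_s$ run up to the root. Write $\Delta=\Delta(\gamma_s)$.

In the first case, (12) gives $|\langle G_s,\mathbf e_j\rangle|\le2\Delta+2\epsilon\|G_s\|$ for two different values of $j$. By (10),
$$\|G_s\|\le8J^2\Delta+0.08\|G_s\|,\qquad\text{so}\qquad\|G_s\|\le1800J^4\omega(\gamma_s).$$
In the second case,
$$\|G_s\|\le\|G_\emptyset\|+\Delta\le\operatorname{Lip}(g)+1800J^4\omega(\gamma_s).$$

Finally, each node $t$ lies on at most $4J$ of the paths $\gamma_s$. Indeed, if $t\in\gamma_s$, then $s$ is reached from $t$ by descending through cut nodes and passing at most two forks. There is a choice only at a fork, so there are at most four such $s$ of each length. Taking $t$ to be the root, we see that the second case occurs at most $4J$ times. Hence
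$$\sum_{s\text{ cut}}\|G_s\|\le7200J^5\,\Omega(g),$$
and (11) proves the claim. ∎

*Proof of Theorem 5.1(b).* Let $\lambda>0$ satisfy $\lambda^2=\frac12(1-1/J)$. Write $s_{<j}$ for the first $j-1$ letters of a word $s$. For $s\in\{\pm1\}^J$ put
$$\ell_s(x)=\sum_{j=1}^Js_j\lambda^j\langle\mathbf b_j,\,x-z_{s_{<j}}\rangle,\qquad U=\max_s\ell_s .$$
Since $\sum_{j\ge1}\lambda^j<3$, the function $u=U/3$ is a 1-Lipschitz maximum of $N$ affine functions.

We first find the active pieces on the smallest discs. Let $x\in B_{s_{<J}}$, and suppose $s'$ first differs from $s$ at a position $j<J$. Let $y$ and $y'$ be the centres of the nodes formed by the first $j$ letters of $s$ and of $s'$. Then $y-y'=2s_j\epsilon^j\mathbf e_j$.

Put $\eta=2\epsilon^{j+1}$. The point $x$ and the points $z_{s_{<k}}$ with $k>j$ lie within $\eta$ of $y$. The points $z_{s'_{<k}}$ with $k>j$ lie within $\eta$ of $y'$. The terms of $\ell_s-\ell_{s'}$ with $k<j$ cancel, so
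$$\begin{aligned}
\ell_s(x)-\ell_{s'}(x)&\ge2\lambda^j(\epsilon^j\cos\theta_j-\eta)-\sum_{k>j}\lambda^k\big(2\epsilon^j|\langle\mathbf b_k,\mathbf e_j\rangle|+4\eta\big)\\
&\ge\lambda^j\epsilon^j\left(2\,\frac{(1-2\lambda^2)\cos\theta_j-\lambda\sin\theta_j}{1-\lambda^2}-28\epsilon\right)\\
&\ge\lambda^j\epsilon^j\left(\frac1J-28\epsilon\right)>0 .
\end{aligned}$$
The last line uses $1-2\lambda^2=1/J$, $\lambda<0.71$ and $\theta_j\le1/(2J)\le1/4$.

So for each of the $N/2$ nodes $t$ of length $J-1$, only the two extensions of $t$ are active on $B_t$. On that disc, $U$ is an affine function plus $\lambda^J|\langle\mathbf b_J,x-z_t\rangle|$.

Take as sample the $3N/2$ points $z_t$ and $z_t\pm r_t\mathbf b_J$. The second difference of $U$ on each triple is $2\lambda^Jr_t$. The second difference of any function $h$ on that triple is at most $4r_t\,\omega_t(h)$. So if $h$ agrees with $U$ on the sample, then
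$$\Omega(h)\ge\frac N2\cdot\frac{\lambda^J}2=\frac{\sqrt N}4\Big(1-\frac1J\Big)^{J/2}\ge\frac{\sqrt N}8 .$$
Likewise $\liminf\Omega(h_n)\ge\sqrt N/8$ whenever $h_n\to U$ on the sample. By Claim 5.2 and Lemma 2.1, every depth-$L$ network satisfies $\Omega(h)\le(7J)^{5(L-1)}\Pi(h)$. Dividing by 3 gives the bound for $u$. ∎

**Corollary 5.3.** *There are planar samples of size $N\to\infty$ that are interpolated with norm $O(\log^2N)$, but need norm $N^{1/2-o(1)}$ at every depth $L=o(\log N/\log\log N)$.*

*Proof.* Apply Theorem 3.1 to the function and sample of Theorem 5.1(b). ∎

## 6 Discussion

The univariate formula of Savarese et al. can be read in two ways: as an integral of second derivatives, or as the price of splitting $f$ into two convex functions. Their bump function shows that the first reading does not extend to the plane. The second extends up to a squared logarithm when depth is unlimited, and it fails by a factor $N^{1/2-o(1)}$ at every fixed depth.

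Several questions are not settled here.

- We do not know whether the logarithms can be removed. In particular, we have not shown that every convex Lipschitz function on $\mathbb R^2$ has finite $\overline P$.
- The depth needed for polylogarithmic norm lies between $\Omega(\log N/\log\log N)$ and $N$.
- Our upper bounds concern the path norm. Only the lower bounds are claimed for the sum of squared weights.
- In three or more dimensions the random walk is transient, and our construction loses a power of $N$.

## References

- F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95, 1985.
- W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.* 1, 2020.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
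- D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.
- J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.
- C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8, 1957.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
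- I. Safran, D. Reichman and P. Valiant. How many neurons does it take to approximate the maximum? *SODA*, 2024.
- P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- A. Siahkamari, A. Gangrade, B. Kulis and V. Saligrama. Piecewise linear regression via a difference of convex functions. *ICML*, 2020.
- L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001, 2025.
- L. Zhang, G. Naitzat and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

# Appendix

## A Relationship to Fully Connected Networks and the Euclidean Norm

In (1), replace each affine term $a$ above the first layer by $[a]_+-[-a]_+$. Carry the two nonnegative parts upward through units of weight one. The result is a fully connected network of the same depth, with at most twice the path norm.

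Conversely, consider a fully connected network with weight matrices $W_1,\dots,W_L$. Let $\pi_l$ be the vector of path norms of the pre-activations in layer $l$. Then $\|\pi_1\|=\|W_1\|_F$ and $\pi_l=|W_l|\,\pi_{l-1}$, with absolute values taken entrywise. By the inequality of arithmetic and geometric means,
$$\Pi(h)\le\prod_{l=1}^L\|W_l\|_F\le\Big(\frac1L\sum_{l=1}^L\|W_l\|_F^2\Big)^{L/2}.$$

## B Proof of Theorem 5.1(a)

Discard the pieces that are nowhere the unique maximum, and let $N$ be the number that remain. Their gradients $p_i$ are distinct and lie in the unit disc.

Call $z$ a *vertex* of $u$ if the subdifferential $A_z=\partial u(z)$ has nonempty interior. The polygons $A_z$ have disjoint interiors, so their areas sum to at most $\pi$. Their corners are among the $p_i$. Each polygon has angle sum at least $\pi$, and the angles at any one $p_i$ sum to at most $2\pi$. So there are at most $2N$ vertices.

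*Choosing coordinates.* Let $\rho_z(\theta)$ be the length of the longest chord of $A_z$ in direction $\theta$. This is the radial function of $A_z-A_z$, so the mean of $\rho_z^2$ over directions is $\operatorname{area}(A_z-A_z)/\pi$. Every planar convex body satisfies $\operatorname{area}(A-A)\le6\operatorname{area}(A)$ (Rogers and Shephard, 1957). Hence the mean of $\sum_z\rho_z^2$ is at most 6.

Choose a direction in which this sum is at most 7 and which is parallel to no difference $p_i-p_j$. Make it the first coordinate axis. By Cauchy–Schwarz,
$$\sum_z\rho_z\le\sqrt{14N}.$$
The second coordinates of the gradients are now distinct. Label the pieces so that these coordinates are $t_1<\dots<t_N$.

*A three-layer representation.* Let $t\in(t_1,t_N)$ differ from every $t_i$. The function $x_2\mapsto u(x_1,x_2)-tx_2$ has a unique minimizer $\beta_t(x_1)$. The slope $\partial_2u$ exceeds $t$ exactly when $x_2>\beta_t(x_1)$. For fixed $x_1$ we have $u=\ell_1$ once $x_2$ is sufficiently negative. Therefore
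$$u(x)=\ell_1(x)+\int_{t_1}^{t_N}[x_2-\beta_t(x_1)]_+\,dt.\tag{13}$$
The graph of $\beta_t$ is the set where $\max_{t_i>t}\ell_i=\max_{t_i<t}\ell_i$. So $\beta_t$ is continuous and piecewise linear, and it changes with $t$ only at the values $t_i$. Thus (13) is a finite sum. Writing $\beta_t$ as a linear spline gives
$$P_2\big(x_2-\beta_t(x_1)\big)\le1+|\beta_t'(-\infty)|+\int|\beta_t''| .\tag{14}$$

*The cost of the splines.* The graph of $\beta_t$ is made of those edges of $u$ whose subdifferential is a segment crossing height $t$. Each edge is perpendicular to its subdifferential.

The slope of $\beta_t$ changes only at vertices $z$ for which $A_z$ meets height $t$, say in the interval $[a_z(t),b_z(t)]$. The two edges at such a vertex have slopes $-a_z'(t)$ and $-b_z'(t)$. The function $b_z-a_z$ is concave and nonnegative with maximum $\rho_z$, so its total variation is at most $2\rho_z$. Hence
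$$\int_{t_1}^{t_N}\!\int|\beta_t''|\,dt\le2\sum_z\rho_z\le2\sqrt{14N}.$$

The leftmost edge of the graph is unbounded, and its subdifferential lies on the left boundary of $\operatorname{conv}\{p_i\}$. If $a(t)$ is the first coordinate of that boundary at height $t$, then $\beta_t'(-\infty)=-a'(t)$. The function $a$ is convex with values in $[-1,1]$, so $\int|a'|\,dt\le4$.

Finally $\|p_1\|\le1$ and $t_N-t_1\le2$. Combining these bounds with (2), (13) and (14) gives
$$P_3(u)\le1+2+4+2\sqrt{14N}\le15\sqrt N.\qquad∎$$
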